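\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kr}[1]{\lVert #1\rVert}

\title{How Well Do Rollouts Measure a Learning Path?\\
A Nearest-Neighbour Analysis of Occupancy Measure Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An RL algorithm traces a path of occupancy measures as it learns, and the Wasserstein length of this path quantifies its effort. Nkhumise, Basu, Prescott and Gilra bound the error of estimating this length from finitely many rollouts. Their proof imports a multiscale theorem on empirical measures. We give a short, self-contained proof that merges one state-action pair at a time into its nearest neighbour. A volume comparison and the AM--GM inequality show that some merge is always cheap, and induction does the rest. The argument treats all dimensions and all norms at once, and yields a smaller explicit constant. We also correct the discounted case. With the original normalization of truncated rollouts, the truncation term must be doubled. The claimed bound holds exactly once the distances are rescaled by a known factor, which changes neither of the indices computed from them.
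\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement Learning (RL) algorithms can reach the same policy by very different routes. To compare these routes, \citet{N24} map the successive policies $\pi_0,\dots,\pi_N$ to their occupancy measures and study the path length
\begin{equation}\label{eq:length}
C\triangleq\sum_{k=0}^{N-1}\W(v_{\pi_k},v_{\pi_{k+1}})\,.
\end{equation}
Their \textit{Effort of Sequential Learning} (ESL) is $C$ divided by the distance between the endpoints. Their \textit{Optimal Movement Ratio} (OMR) is the share of $C$ spent on steps that approach the optimal policy.

In practice, $C$ has to be estimated from rollouts. The central guarantee of \citet[Proposition~4]{N24} is that $M$ rollouts per policy, truncated at time $T$, give an expected error of at most
\begin{equation}\label{eq:target}
\frac{2N\mathcal{E}_2}{\sqrt M}+N\gamma^{T+1}D\,.
\end{equation}
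Here, $\gamma$ is the discount factor, $D$ is the diameter of the state-action space, and $\mathcal{E}_2$ depends only on that space. The second term is absent for a finite horizon. However, the proof delegates the first term to Theorems~1 and~3 of \citet{Sommerfeld19}. These construct a tree from coverings at many scales, solve a transport problem on it, estimate the covering numbers, and tune the depth of the tree.

We replace this construction using two observations. \textit{First}, merging a point of mass $p$ into a neighbour at distance $r$ costs at most $r\sqrt{p/M}$ in expectation, and leaves the same problem with one point fewer. \textit{Second}, the points cannot all be heavy and isolated, because both mass and volume are limited.

\textbf{Contributions.} \textit{1. A Merging Argument.} We turn these observations into an induction that bounds the sampling error (Section~\ref{sec:merge}). It needs no partitions, covering numbers or tuning parameter. The only transport result we import is Kantorovich--Rubinstein duality.

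\textit{2. The Estimation Guarantee.} We deduce the bound~(\ref{eq:target}) from one variance estimate and the triangle inequality, for discounted and finite horizons together (Section~\ref{sec:data}). The complete proof is in Appendices~\ref{app:merge} and~\ref{app:main}.

\textit{3. Corrections and a Complement.} We show that the original statement needs care with the normalization of truncated rollouts, and that its constant cannot be polylogarithmic above dimension two (Section~\ref{sec:limits}). We also shorten the companion guarantee for runs that end at a suboptimal policy (Section~\ref{sec:sub}).

\section{Preliminaries}\label{sec:prelim}

\textbf{Markov Decision Processes.} As in Appendix~A.7 of \citet{N24}, we consider a Markov Decision Process (MDP) whose state-action space $\Z=\mathcal{S}\times\mathcal{A}$ is a finite subset of $\mathbb{R}^B$. We write $n=|\Z|\ge2$ and $D=\operatorname{diam}(\Z)$. The metric $d$ may come from any norm on $\mathbb{R}^B$. This includes the Euclidean metric and the sum of a norm on states and a norm on actions. A rollout is the sequence of pairs $z_t=(s_t,a_t)$ generated by a policy.

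\textbf{Occupancy Measure.} The occupancy measure of $\pi$ is $v_\pi(z)\triangleq\sum_t w_t\,\prob(z_t=z\mid\pi)$, where the weights $w_t$ sum to one. We record a rollout at the times $t\in I$, and $\eps\triangleq1-\sum_{t\in I}w_t$ is the unrecorded weight. The two settings of interest are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Setting & Weights $w_t$ & Recorded times $I$ & $\eps$\\
\hline
Discounted, $\gamma\in[0,1)$ & $(1-\gamma)\gamma^t$ for $t\ge0$ & $\{0,\dots,T\}$ & $\gamma^{T+1}$\\
Finite horizon $H$ & $1/H$ for $1\le t\le H$ & $\{1,\dots,H\}$ & $0$\\
\hline
\end{tabular}
\end{center}

\textbf{Wasserstein Distance.} For a signed measure $\sigma$ on $\Z$ with $\sigma(\Z)=0$, define the norm
\[
\kr{\sigma}\triangleq\sup\Big\{\sum_{z}f(z)\sigma(z)\;:\;f:\Z\to\mathbb{R}\text{ is 1-Lipschitz}\Big\}.
\]
Kantorovich--Rubinstein duality states that $\W(\alpha,\beta)=\kr{\alpha-\beta}$ for probability measures $\alpha,\beta$ on $\Z$ \citep{Villani09}. In particular, $\kr{\delta_x-\delta_y}=d(x,y)$, and by homogeneity
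\begin{equation}\label{eq:diam}
\kr{\alpha-\beta}\le\eps D\quad\text{whenever $\alpha,\beta\ge0$ both have total mass $\eps$.}
\end{equation}

\textbf{Sampling Constant.} \citet{N24} specify $\mathcal{E}_2$ through the explicit upper bound
\begin{equation}\label{eq:E2}
\overline{\mathcal{E}}_2\triangleq4\sqrt B\,D\cdot
\begin{cases}
2+\frac12\log_2n & \text{if }B=2,\\
n^{1/2-1/B}\left[2+1/(2^{B/2-1}-1)\right] & \text{if }B>2.
\end{cases}
\end{equation}
Our argument produces a single expression for all $B\ge1$,
\begin{equation}\label{eq:E}
\mathcal{E}\triangleq3D\sum_{i=2}^{n}i^{-1/2-1/B}\,.
\end{equation}

\section{Estimating the Length of a Policy Trajectory}\label{sec:results}

\subsection{Merging nearest neighbours}\label{sec:merge}

An empirical frequency with mean $p$ fluctuates by at most about $\sqrt{p/M}$. If we assume such a bound for every \textit{set} of points, then the assumption survives when two points are merged. This makes it suitable for induction.

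\begin{proposition}[Merging Bound]\label{prop:merge}
Let $X\subseteq\Z$ have $j\ge1$ points, and let $p$ be a deterministic nonnegative measure on $X$ with $p(X)\le1$. Let $\sigma$ be a random signed measure on $X$ such that
\begin{equation}\label{eq:hyp}
\sigma(X)=0\qquad\text{and}\qquad\E|\sigma(U)|\le\sqrt{p(U)}\quad\text{for all }U\subseteq X.
\end{equation}
Then $\E\kr{\sigma}\le3D\sum_{i=2}^{j}i^{-1/2-1/B}$. (Proof in Appendix~\ref{app:merge})
\end{proposition}

The $i$th term pays for the merge performed when $i$ points remain.

\subsection{From policy datasets to path length}\label{sec:data}

We regard $\pi_0,\dots,\pi_N$ as fixed. If they come from a random training run, we condition on that run and draw fresh rollouts. Datasets of different policies need not be independent.

\begin{definition}[Policy Datasets and Their Distance]\label{def:data}
The dataset $\D_{\pi_k}$ consists of $M$ independent rollouts $(z^{k,m}_t)_{t\in I}$ of $\pi_k$, for $m=1,\dots,M$. Its weighted visit frequencies are
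\[
\hat u_k\triangleq\frac1M\sum_{m=1}^M\sum_{t\in I}w_t\,\delta_{z_t^{k,m}}\,.
\]
This measure has mass $1-\eps$. We place the remaining mass at a common point $z_\circ\in\Z$, and set
\[
d_{OT}(\D_{\pi_k},\D_{\pi_l})\triangleq\W(\hat u_k+\eps\delta_{z_\circ},\,\hat u_l+\eps\delta_{z_\circ})=\kr{\hat u_k-\hat u_l}\,.
\]
The estimated path length is $\hat C\triangleq\sum_{k=0}^{N-1}d_{OT}(\D_{\pi_k},\D_{\pi_{k+1}})$.
\end{definition}

The choice of $z_\circ$ is irrelevant. \citet{N24} instead normalize $\hat u_k$ to $\hat u_k/(1-\eps)$, which gives the estimate $\hat C/(1-\eps)$. The two conventions coincide for a finite horizon. In the discounted case, all distances differ by the same factor. Thus, \textit{both conventions give identical estimates of ESL and OMR}.

\begin{proposition}[Estimation Error]\label{prop:main}
For every MDP as in Section~\ref{sec:prelim}, all policies $\pi_0,\dots,\pi_N$ and every $M\ge1$,
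\begin{equation}\label{eq:main}
\E\big|C-\hat C\big|\le\frac{2N\mathcal{E}}{\sqrt M}+N\eps D\,,
\end{equation}
where $\eps=\gamma^{T+1}$ in the discounted case and $\eps=0$ for a finite horizon. The normalized estimate $\hat C/(1-\eps)$ satisfies the same bound with $2N\eps D$ as the last term. Moreover, $\mathcal{E}<\overline{\mathcal{E}}_2$ for every $B\ge2$, and $\mathcal{E}\le3D\ln n$ for $B=2$. (Proof in Appendix~\ref{app:main})
\end{proposition}

Equation~(\ref{eq:main}) is the guarantee~(\ref{eq:target}) with a smaller explicit constant. One may also read $\mathcal{E}_2$ as the covering-number expression from which \citet{Sommerfeld19} derive~(\ref{eq:E2}). Appendix~\ref{app:cover} covers that reading, for any finite metric space.

\subsection{What the guarantee cannot claim}\label{sec:limits}

The original proposition is argued for the normalized estimate, and it describes $\mathcal{E}_2$ as polylogarithmic. Neither point can be retained without qualification.

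\begin{proposition}[Limits of the Guarantee]\label{prop:limits}
Let $d$ be Euclidean.

(a) For the normalized estimate, $2N\eps D$ cannot be replaced by $cN\eps D$ for any $c<2$, whatever $M$-independent constant is used in place of $\mathcal{E}$.

(b) For each $B>2$, there are finite-horizon MDPs with $D\le\sqrt B$ and arbitrarily large $n$ for which any constant valid in place of $\mathcal{E}$ is at least $n^{1/2-1/B}/(4\sqrt2)$.

(Proof in Appendix~\ref{app:limits})
\end{proposition}

Part (a) is the reason for Definition~\ref{def:data}. The original proof loses the factor of two when it uses a one-sided bound on $\hat\mu_\infty-\hat\mu_T$, in its notation, inside an absolute value. Part (b) shows that the power of $n$ in~(\ref{eq:E2}) is necessary.

The meaning of $d_{OT}$ also matters. Like the original proof, we use $\W$ for the fixed metric $d$. The dataset distance of \citet{Alvarez20}, which \citet{N24} denote by the same symbol, compares two actions through the states in which they occur. Taken literally, it cannot satisfy~(\ref{eq:target}): in a one-state MDP it is always zero, although policies playing different actions have positive $\W$ distance.

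\subsection{When training stops short of an optimal policy}\label{sec:sub}

Let $\eta_{sub}$ be the ratio of path length to endpoint distance for $(\pi_0,\dots,\pi_N)$. Let $\eta$ be the same ratio after $\pi_N$ is replaced by an optimal policy $\pi^*$. The following slightly sharpens Proposition~5 of \citet{N24}, using the same two triangle inequalities.

\begin{proposition}[Suboptimal Endpoint]\label{prop:sub}
Let $a=\W(v_{\pi_0},v_{\pi_N})$, $b=\W(v_{\pi_0},v_{\pi^*})$ and $e=\W(v_{\pi_N},v_{\pi^*})$. If $a,b>0$, then $(\eta-\eta_{sub})/\eta\le2e/(a+e)\le2e/a$. (Proof in Appendix~\ref{app:sub})
\end{proposition}

\section{Related Works}

The framework and the target bound are due to \citet{N24}. Our numbering and corrections refer to their arXiv text. The dependence on $n$ and $M$ is due to \citet{Sommerfeld19}, whose result is the closest to Proposition~\ref{prop:merge}. \textit{Our contribution is the proof; the rate is known.}

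Proofs of empirical Wasserstein rates mostly fall into two families. The first uses a hierarchy of scales \citep{Dudley69,Boissard14,Fournier15,Weed19}. The simplest version we know is that of \citet[Section~2]{Kloeckner18}. It expands a test function over dyadic cubes, bounds each level by a variance estimate and concavity, controls a remainder, and selects the depth according to the dimension. The second family uses Fourier analysis and smoothing \citep{Bobkov21}. It captures the sharp planar rate $\sqrt{\log M/M}$ for general measures, which we do not pursue. \textit{We keep the standard variance estimate, but need no expansion, remainder or cutoff.}

Removing close points one step at a time is a classical device in Euclidean combinatorial optimization. \citet{Avis81} uses sphere packing to analyse greedy matching, and \citet{Steele97} presents related bounds for tours and spanning trees. \citet{Ottolini23} analyse greedy removal for transport with concave costs. We borrow the removal and packing idea from this tradition. Our merges implicitly form a tree, and each is charged its edge's term in the tree formula for $\W$ \citep{Evans12}. The resulting cost, length times the square root of mass, also appears in branched transport \citep{Xia03}. \textit{The step we add is to select each merge by applying AM--GM to mass and volume together.} We are not aware of an earlier proof of the sampling bound along these lines.

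\section{Discussion and Future Works}

The error in the estimated length of a policy trajectory has two sources. The unrecorded weight costs at most $\eps D$ per update, and the sampling noise is removed by $n-1$ nearest-neighbour merges. Neither step uses the Markov property, stationarity, or a manifold structure on occupancy measures. One limitation is that the rollouts must be independent given the policies. It would be useful to verify a version of~(\ref{eq:hyp}) for data reused from training, since Proposition~\ref{prop:merge} itself assumes no independence.

\appendix

\section{Theoretical Analysis}

\subsection{Proof of Proposition~\ref{prop:merge}}\label{app:merge}

We use induction on $j$. If $j=1$, then $\sigma=0$. Let $j\ge2$.

\textbf{Choosing a Point.} Let $r(x)\le D$ be the distance from $x\in X$ to its nearest neighbour in $X$. The open balls with centres $x$ and radii $r(x)/2$ are disjoint. They all lie in a ball of radius $3D/2$ around any point of $X$. Comparing volumes gives $\sum_x r(x)^B\le(3D)^B$. Since also $\sum_xp(x)\le1$, the AM--GM inequality yields
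\begin{equation}\label{eq:cheap}
\min_{x\in X}r(x)\sqrt{p(x)}
\le\Big(\prod_xr(x)^B\Big)^{\frac1{jB}}\Big(\prod_xp(x)\Big)^{\frac1{2j}}
\le\frac{3D}{j^{1/B}}\cdot\frac1{j^{1/2}}\,.
\end{equation}
Fix a minimizer $x$ and a nearest neighbour $y$ of $x$. Both are deterministic.

\textbf{Merging It.} Move the mass at $x$ to $y$ in both measures:
\[
\sigma'=\sigma+\sigma(x)(\delta_y-\delta_x),\qquad p'=p+p(x)(\delta_y-\delta_x)\,.
\]
These are measures on $X\setminus\{x\}$ with unchanged total masses. Their values on a set $U\subseteq X\setminus\{x\}$ are the values of $\sigma,p$ on $U\cup\{x\}$ if $y\in U$, and on $U$ otherwise. Hence, they again satisfy~(\ref{eq:hyp}). By the triangle inequality, (\ref{eq:hyp}) and~(\ref{eq:cheap}),
\[
\E\kr{\sigma}\le\E\kr{\sigma'}+r(x)\,\E|\sigma(x)|\le\E\kr{\sigma'}+3D\,j^{-1/2-1/B}\,.
\]
Applying the induction hypothesis to $\sigma'$ concludes the proof.\qed

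\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\textbf{Sampling Error.} Let $u_k=\E\hat u_k$. For $U\subseteq\Z$, the number $\hat u_k(U)$ is an average of $M$ independent copies of $Y=\sum_{t\in I}w_t\mathbf{1}\{z_t\in U\}$. Since $0\le Y\le1$, we have $\operatorname{Var}Y\le\E Y=u_k(U)$. Thus, $\E|\hat u_k(U)-u_k(U)|\le\sqrt{u_k(U)/M}$. The measures $\hat u_k$ and $u_k$ have equal mass, so Proposition~\ref{prop:merge} applies to $\sigma=\sqrt M(\hat u_k-u_k)$ and $p=u_k$. It gives
\begin{equation}\label{eq:sample}
\E\kr{\hat u_k-u_k}\le\mathcal{E}/\sqrt M\,.
\end{equation}

\textbf{Error over the Trajectory.} The unrecorded part $\tau_k=v_{\pi_k}-u_k$ is a nonnegative measure of mass $\eps$. By the triangle inequality,
\[
\Big|\kr{v_{\pi_k}-v_{\pi_{k+1}}}-\kr{\hat u_k-\hat u_{k+1}}\Big|
\le\kr{\hat u_k-u_k}+\kr{\hat u_{k+1}-u_{k+1}}+\kr{\tau_k-\tau_{k+1}}\,.
\]
By~(\ref{eq:sample}) and~(\ref{eq:diam}), the right side has expectation at most $2\mathcal{E}/\sqrt M+\eps D$. Summing over $k$ proves~(\ref{eq:main}).

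\textbf{The Normalized Estimate.} The proof of~(\ref{eq:sample}) applies equally to the weights $w_t/(1-\eps)$, $t\in I$, since they sum to one. Also, $v_{\pi_k}-\frac{u_k}{1-\eps}=\tau_k-\frac{\eps u_k}{1-\eps}$ is a difference of two nonnegative measures of mass $\eps$. Hence, $\E\kr{v_{\pi_k}-\frac{\hat u_k}{1-\eps}}\le\mathcal{E}/\sqrt M+\eps D$. Each of the $N$ segments incurs this error at both ends.

\textbf{Size of the Constant.} We have $\mathcal{E}\le3D\int_1^nt^{-1/2-1/B}\,dt$. For $B=2$, this equals $3D\ln n$, whereas $\overline{\mathcal{E}}_2>(2\sqrt2/\ln2)D\ln n>4D\ln n$. For $B>2$, it is at most $\frac{6B}{B-2}Dn^{1/2-1/B}$. The coefficient $\frac{6B}{B-2}$ is $18$ for $B=3$ and at most $12$ for $B\ge4$. The corresponding coefficient in~(\ref{eq:E2}) exceeds $30$ and $16$, respectively.\qed

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\textbf{Part (a).} Choose $\gamma$ and $T$ with $0<\eps\le1/2$, and let $0<h<\eps$. The states are $T+2$ equally spaced points from $0$ to $h$, and the actions are $0$ and $1$. Thus, $D\le1+h$. The agent starts at $0$, advances one state per step whatever its action, and stays at $h$ from time $T+1$ onwards. Let $\pi$ play $1$ at $h$ and $0$ elsewhere, and let $\pi'$ play the opposite actions. Let $\pi_0,\dots,\pi_N$ alternate between $\pi$ and $\pi'$.

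The recorded rollouts visit the same states, always with action $0$ under $\pi$ and action $1$ under $\pi'$. Hence, $\hat C/(1-\eps)=N$ for every $M$. For either true occupancy measure, moving all mass to state $0$ costs at most $h$. What remains are the action distributions $(1-\eps,\eps)$ and $(\eps,1-\eps)$, at distance $1-2\eps$. Therefore, $C\le N(1-2\eps+2h)$, and the error is at least $2N(\eps-h)$.

For $c<2$ and small $h$, this exceeds $cN\eps(1+h)\ge cN\eps D$. Letting $M\to\infty$ contradicts the proposed bound.

\textbf{Part (b).} For even $q$, take the states $\{1/q,2/q,\dots,1\}^B$ and a single action, so that $\Z$ is identified with this grid and $n=q^B$. Take a uniform initial state, $H=N=1$, and two independent datasets with $M=n/2$. There is only one policy, so $C=0$.

Each sample in the first dataset is absent from the second with probability at least $1-M/n=1/2$. In that event, its mass $1/M$ must travel at least $1/q$. Hence, $\E\hat C\ge1/(2q)$. A bound $2K/\sqrt M$ on this error forces $K\ge\sqrt M/(4q)=n^{1/2-1/B}/(4\sqrt2)$.\qed

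\subsection{Proof of Proposition~\ref{prop:sub}}\label{app:sub}

Let $C^*$ be the length of the path ending at $\pi^*$. The triangle inequality gives $C^*\le C+e$ and $b\ge a-e$. Since $C\ge a$, we get $C^*\le C(a+e)/a$. Therefore,
\[
\frac{\eta_{sub}}{\eta}=\frac{C}{C^*}\cdot\frac ba\ge\frac{b}{a+e}\ge1-\frac{2e}{a+e}\,,
\]
which is the claim.\qed

\subsection{The Covering-Number Constant}\label{app:cover}

This subsection is not needed for the propositions above. Let $d$ be any metric on $\Z$, and fix an integer $L\ge0$. For $0\le l\le L$, let $X_l\subseteq\Z$ be a smallest set whose closed balls of radius $2^{-l}D$ cover $\Z$. The constant in Theorem~1 of \citet{Sommerfeld19}, for $\W$ and scale ratio two, is
\[
\mathcal{E}_2^{\mathrm{cov}}=4D\Big(2^{-L-1}\sqrt n+\sum_{l=0}^L2^{-l}\sqrt{|X_l|}\Big).
\]
It is defined through scales, and we recover it by merging in batches. This is the classical multiscale argument in our notation.

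Let $\sigma,p$ be as in Proposition~\ref{prop:merge}, on $X_{L+1}\triangleq\Z$. For $l=L,\dots,0$, move the mass at each point of $X_{l+1}$ to a nearest point of $X_l$, in both measures. Taking preimages of sets shows that~(\ref{eq:hyp}) is preserved. If $\sigma,p$ denote the current measures, the change in $\sigma$ at step $l$ has expected norm at most
\[
2^{-l}D\sum_{x\in X_{l+1}}\sqrt{p(x)}\le2^{-l}D\sqrt{|X_{l+1}|}\,,
\]
by Cauchy--Schwarz. As $X_0$ is a single point, the final signed measure is zero. So the initial one satisfies $\E\kr{\sigma}\le D\sum_{l=0}^L2^{-l}\sqrt{|X_{l+1}|}\le\mathcal{E}_2^{\mathrm{cov}}/2$. Using this in~(\ref{eq:sample}), both error bounds of Proposition~\ref{prop:main} hold with $\mathcal{E}_2^{\mathrm{cov}}/2$ in place of $\mathcal{E}$.

\end{document}
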